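# Minimax Updating of Sets of Probabilities in Independent Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's uncertainty about an observation $X$ and an outcome $Y$ is given by a closed convex set $\mathcal P$ of distributions on a finite space. She would like to update $\mathcal P$ so that her decisions are a priori minimax optimal for every loss function. Grünwald and Halpern gave conditions under which conditioning, or ignoring $X$, achieves this. We ask what remains when she faces $n$ independent copies of the situation, with a joint loss, against an adversary who picks a member of $\mathcal P$ for each copy.

Assume that every member of $\mathcal P$ gives every value of $X$ positive probability. We characterize the sets that have an optimal update for all $n$. The update must either ignore the observations, or condition on a partition and yield a single distribution. Thus minimax optimality for all $n$ forces *calibration*. Without the positivity assumption, we show that an observation that is worthless in every single problem can be valuable in several, and we characterize when this happens. If $X$ has $m$ values, the worst-case number of copies needed for the value to appear is $(1+o(1))\log_3 m$.

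## 1 Introduction

Consider an agent who will see the value of a random variable $X$, must then act, and suffers a loss that depends on her action and on a second variable $Y$. All she knows about $(X,Y)$ is that its distribution lies in a set $\mathcal P$. Grünwald and Halpern (2007, 2011; GH from now on) model this as a game in which a bookie picks a member of $\mathcal P$ before $X$ is observed. The agent's equilibrium strategies are the *a priori minimax* decision rules.

Ideally, the agent could replace $\mathcal P$ by a new set when she sees $X=x$, without knowing her loss function, and then act by minimax on the new set. Call such an update *optimal* if, for every loss function, it leads to an a priori minimax rule. GH identify two cases in which there is one. Conditioning is optimal if $\mathcal P$ is rectangular in the sense of Epstein and Schneider (2003). Ignoring $X$ is optimal if the bookie can make $X$ independent of $Y$ whichever marginal he chooses for $Y$.

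Both updates are instances of *$\mathcal C$-conditioning*, that is, conditioning on the cell of a partition $\mathcal C$ that contains $x$. GH show that minimax rules need not arise from $\mathcal C$-conditioning. They justify $\mathcal C$-conditioning by a separate criterion, calibration, and the two criteria can conflict.

Now suppose that the agent faces several independent copies of the situation, as does an insurer with several unrelated clients. Her loss may depend on all the outcomes together. If $\mathcal P$ is a singleton, nothing new happens: she conditions in each copy. Does an optimal way of updating a *set* of distributions also remain optimal?

It need not. Suppose that $X$ and $Y$ are two tosses of a coin of unknown bias. Then $X$ is worthless for every decision about $Y$, because the bookie can use a coin of fixed bias. But if there are two such coins, their first tosses can halve the agent's minimax loss (Example 3.2). We determine which sets escape this kind of failure. Throughout, the spaces are finite and $\mathcal P$ is closed and convex.

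We begin with ignoring information. It is optimal for all numbers of copies if and only if the bookie has *one* distribution for $X$ that he can combine independently with every possible marginal for $Y$. Otherwise, the observations become valuable within $\log_3 m+O(\sqrt{\log m})$ copies, where $m$ is the number of values of $X$. There are sets for which at least $\log_3 m$ copies are needed. With many copies the value becomes as large as it can be: for suitable 0/1 losses, the agent loses almost 0 by using the observations and almost 1 by ignoring them.

We then consider arbitrary updates, assuming that all members of $\mathcal P$ give all observations positive probability. If two copies admit an optimal update, then the optimal update for one copy either always returns a single distribution or does not depend on the observation. In particular, rectangularity does not protect conditioning against a second copy.

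Our main result, under the same assumption, characterizes the sets that have an optimal update for every number of copies. For these sets, the optimal update is always $\mathcal C$-conditioning, and it is sharply calibrated. So calibration, which GH impose as an additional requirement, follows from minimax optimality in independent problems.

Section 2 sets up the framework. Section 3 treats ignoring information, and Section 4 treats arbitrary updates in two problems. Section 5 contains the characterization, and Section 6 discusses related work. The proofs are in the appendix.

## 2 Notation and Definitions

**Preliminaries:** The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$. We write $\Delta(S)$ for the set of distributions on $S$, and $\mathbf 1_s$ for the point mass at $s$. The set $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is always nonempty, closed, and convex. Its set of marginals on $\mathcal Y$ is $\mathcal P_{\mathcal Y}$. We abbreviate $\Pr(X=x)$ to $\Pr(x)$, and write $\Pr_x$ for the distribution of $Y$ given $X=x$. We call $\mathcal P$ *positive* if $\Pr(x)>0$ for all $\Pr\in\mathcal P$ and all $x\in\mathcal X$.

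**Loss Functions and Decision Rules:** A *loss function* is a map $L:\mathcal Y\times\mathcal A\to\mathbb R$, where $\mathcal A$ is a finite set of actions. "Every loss function" ranges over all such $\mathcal A$. A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$, and $L_\delta(x,y)=\sum_a\delta(x)(a)L(y,a)$. The rule is *a priori minimax* if it attains
$$V(\mathcal P,L)=\min_\delta\max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta].$$
It *ignores information* if it is constant. We say that $X$ is *worthless for $\mathcal P$* if, for every loss function, some a priori minimax rule ignores information.

**Updates:** An *update* is a family $K=(K_x)_{x\in\mathcal X}$ of nonempty closed convex subsets of $\Delta(\mathcal Y)$. An update rule in the sense of GH gives such a family when we take marginals on $\mathcal Y$ and closed convex hulls. Neither operation affects minimax decisions.

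A rule $\delta$ is *based on* $K$ if each $\delta(x)$ minimizes the worst-case expected loss over $K_x$. The update is *optimal for $\mathcal P$* if, for every loss function, some a priori minimax rule is based on it. Thus the agent may break ties as she likes, which only strengthens our negative results.

An update is *precise* if every $K_x$ is a singleton, and *constant* if all the $K_x$ are equal.

Let $\mathcal P$ be positive and let $\mathcal C$ be a partition of $\mathcal X$. Then *$\mathcal C$-conditioning* is the update $K_x=(\mathcal P\mid X\in\mathcal C(x))_{\mathcal Y}$, where $\mathcal C(x)$ is the cell of $x$. The partition into singletons gives ordinary *conditioning*. The partition $\{\mathcal X\}$ gives the constant update $\mathcal P_{\mathcal Y}$.

**Independent Problems:** For sets $\mathcal P$ and $\mathcal P'$, possibly on different spaces, let
$$\mathcal P\otimes\mathcal P'=\operatorname{conv}\{\Pr\otimes{\Pr}':\Pr\in\mathcal P,\ {\Pr}'\in\mathcal P'\}.$$
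This is the *strong product* (see Couso, Moral, and Walley 2000). It is closed and convex, and it is positive if both factors are. We write $\mathcal P^n$ for the product of $n$ copies of $\mathcal P$. Its observation is $X^n=(X_1,\dots,X_n)$ and its outcome is $Y^n=(Y_1,\dots,Y_n)$.

In the corresponding game, the bookie picks a member of $\mathcal P$ for each copy, and nature samples the copies independently. The convex hull accounts for the bookie's mixed strategies. He need not use the same member in different copies, so the agent is not estimating a common parameter. Loss functions and updates for $\mathcal P^n$ are arbitrary; they need not decompose over the copies.

## 3 Ignoring Information in Independent Problems

For a single problem, the condition of GH is also necessary.

**Proposition 3.1:** *$X$ is worthless for $\mathcal P$ if and only if, for every $p\in\mathcal P_{\mathcal Y}$, there is a $w\in\Delta(\mathcal X)$ with $w\otimes p\in\mathcal P$.*

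Sufficiency is Theorem 4.3 of GH (2007), and the converse is a routine use of minimax duality. The statement in GH (2007) does not mention convexity, but convexity is needed, as the set $\{\mathbf 1_{(0,0)},\mathbf 1_{(1,1)}\}$ shows.

**Example 3.2:** Let $\mathcal X=\mathcal Y=\{0,1\}$, and let $\mathcal P$ be the convex hull of the distributions $p\otimes p$, for $p\in\Delta(\{0,1\})$. This describes two tosses of a coin of unknown bias. By Proposition 3.1, $X$ is worthless.

Now take two coins. The agent names a side $a\in\{0,1\}$. She loses 1 if $Y_1=Y_2\ne a$, and loses nothing otherwise. If she ignores the observations, the bookie can make her expected loss $1/2$. With equal probability, he uses two coins that always show 0 or two coins that always show 1.

Suppose instead that she picks $i\in\{1,2\}$ at random and names $X_i$. If the biases are $b_1$ and $b_2$, with average $b$, her expected loss is
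$$b_1b_2(1-b)+(1-b_1)(1-b_2)b\le b(1-b)\le 1/4 .$$
So $X^2$ is not worthless for $\mathcal P^2$. To correlate the outcomes, the bookie has to correlate the biases, and the observations give his choice away. ∎

The trouble is that the distribution $w$ in Proposition 3.1 depends on $p$. We therefore exchange the quantifiers.

**Definition 3.3:** $X$ is *uniformly worthless* for $\mathcal P$ if there is a $w\in\Delta(\mathcal X)$ such that $w\otimes p\in\mathcal P$ for all $p\in\mathcal P_{\mathcal Y}$. Let $n^*(\mathcal P)$ be the least $n$ for which $X^n$ is not worthless for $\mathcal P^n$, with $n^*(\mathcal P)=\infty$ if there is none. ∎

**Theorem 3.4:** *Let $m=|\mathcal X|\ge2$ and $s=\lceil\log_3m\rceil$.*

*(a) $n^*(\mathcal P)=\infty$ if and only if $X$ is uniformly worthless for $\mathcal P$.*

*(b) If $n^*(\mathcal P)$ is finite, then $n^*(\mathcal P)\le s+\lceil\sqrt{2s}\,\rceil+4$. If, in addition, $\mathcal P_{\mathcal Y}$ has dimension at most 1, then $n^*(\mathcal P)\le2$.*

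*(c) For every $m\ge3$, there is a positive $\mathcal P$ with $|\mathcal Y|=3$ and $s\le n^*(\mathcal P)<\infty$.*

Thus two copies settle the matter for binary outcomes. With three or more outcomes, the value of an observation can stay hidden for arbitrarily many copies. The longest possible delay is $(1+o(1))\log_3m$, however large $\mathcal Y$ is.

The idea behind (b) is to use all copies but the first as a *label* that records which marginal the bookie chose for $Y_1$. If $X_1$ is to be independent of the label, he must use the same $w$ with each marginal. The difficulty is that he may have many ways to produce a given distribution of outcomes. We construct about $3^r$ labels on $r$ copies that cannot be counterfeited in this way. Part (c) shows that this rate is best possible in general.

Once the observations have some value, further copies amplify it.

**Theorem 3.5:** *Suppose that $X$ is not uniformly worthless for $\mathcal P$. Then there is a $c>0$ such that, for all large $n$, some loss function $L_n$ with values in $\{0,1\}$ has the following properties. First, $V(\mathcal P^n,L_n)\le e^{-cn}$. Second, every rule that ignores information has worst-case expected loss at least $1-e^{-cn}$.*

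## 4 Updating in Two Independent Problems

We turn to the other special case of GH. The set $\mathcal P$ is *rectangular* if it contains every distribution assembled from the $X$-marginal of one member and, for each $x$, the conditional given $x$ of some member. Conditioning is then optimal (GH 2007, Proposition 4.2). This does not carry over to two copies.

**Example 4.1:** Let $Y=(B,Z)$ be a pair of bits. Let $\mathcal P$ consist of all distributions under which $X$ is a fair coin and $B=X$. This set is positive and rectangular.

With two copies, the agent can either pay $3/4$, or accept a bet that costs 1 if $Z_1=B_2$ and nothing otherwise. The bet has expected loss $1/2$ under every member of $\mathcal P^2$. Conditional on any observation, however, its worst-case expected loss is 1. An agent who conditions therefore always pays $3/4$. ∎

The example is a form of dilation (Walley 1991; Seidenfeld and Wasserman 1993). One might hope to repair it by a better update, perhaps one that treats the two observations jointly. The next theorem rules this out, and shows that the failure is general. An optimal update for a positive set is unique if it exists (Lemma A.3).

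**Theorem 4.2:** *Let $\mathcal P$ and $\mathcal P'$ be positive, and suppose that $\tilde K$ is an optimal update for $\mathcal P\otimes\mathcal P'$.*

*(a) The marginal $K_x$ of $\tilde K_{x,x'}$ on $\mathcal Y$ does not depend on $x'$, and $K$ is optimal for $\mathcal P$. Likewise, the marginals on $\mathcal Y'$ form an optimal update $K'$ for $\mathcal P'$.*

*(b) Either $K$ is precise or $K'$ is constant.*

So an optimal update cannot both leave imprecision in one problem and learn something in an independent one. Taking $\mathcal P'=\mathcal P$, we see that conditioning can be optimal for $\mathcal P^2$ only if conditioning on $\mathcal P$ is precise or constant. In all other cases its failure also amplifies.

**Theorem 4.3:** *Let $\mathcal P$ be positive, and suppose that conditioning on $\mathcal P$ is neither precise nor constant. Then there is a $c>0$ such that, for all large $n$, some loss function $L_n$ with two actions and values in $[0,1]$ has the following properties. First, $V(\mathcal P^n,L_n)\le e^{-cn}$. Second, every rule based on conditioning $\mathcal P^n$ has worst-case expected loss at least $1-e^{-cn}$.*

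## 5 $\mathcal C$-conditioning and Calibration

We use GH's notions of calibration, applied to marginals on $\mathcal Y$.

**Definition 5.1:** Let $\mathcal P$ be positive. An update $K$ is *calibrated* if, for all $\Pr\in\mathcal P$ and all $x$, the distribution of $Y$ under $\Pr$, given the event $K_X=K_x$, belongs to $K_x$. It is *sharply calibrated* if, in addition, no other calibrated update $K'$ has $K'_x\subseteq K_x$ for all $x$. ∎

For a single problem, an optimal update need not be calibrated, even if it is precise.

**Example 5.2:** Let $Y$ be a fair bit. Let $X$ be obtained by flipping $Y$ with an unknown probability $\theta\in[0,1/4]$. From any $\theta$ the agent can simulate $\theta=1/4$ by adding noise. So $\theta=1/4$ is an equilibrium choice for the bookie under every loss function, and every a priori minimax rule is a best response to it. Hence the precise update that gives $Y=x$ probability $3/4$ is optimal. It is not calibrated, as $\theta=0$ shows. ∎

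Our main theorem says that no such update survives independent repetition. For a partition $\mathcal C$ of $\mathcal X$, let $\mathcal C^n$ be the partition of $\mathcal X^n$ into products of cells.

**Theorem 5.3:** *Let $\mathcal P$ be positive. Then $\mathcal P^n$ has an optimal update for every $n$ if and only if at least one of the following holds:*

*(a) $X$ is uniformly worthless for $\mathcal P$;*

*(b) for some partition $\mathcal C$ of $\mathcal X$, $\mathcal C$-conditioning is precise and is optimal for the single problem $\mathcal P$.*

*In that case, the unique optimal update for $\mathcal P^n$ is $\mathcal C^n$-conditioning, with $\mathcal C=\{\mathcal X\}$ in case (a). This update is sharply calibrated.*

Condition (b) can be stated without loss functions. Precision says that all members of $\mathcal P$ agree on the distribution $q_x$ of $Y$ given $X\in\mathcal C(x)$. Given this, the proof shows that optimality for $\mathcal P$ is equivalent to the following condition:

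> $(*)$ For every continuous concave $H:\Delta(\mathcal Y)\to\mathbb R$, the maximum of $\sum_x\Pr(x)H(q_x)$ over $\mathcal P$ is attained by a member with $\Pr_x=q_x$ for all $x$.

In words, the bookie can make the position of $X$ within its cell irrelevant at no cost to himself. The set in Example 5.2 satisfies neither (a) nor (b). So one of its powers has no optimal update at all.

Positivity cannot be dropped. Let $K_0$ and $K_1$ be disjoint nondegenerate segments in $\Delta(\mathcal Y)$, and let $\mathcal P=\operatorname{conv}\{\mathbf 1_x\otimes q:x\in\{0,1\},\ q\in K_x\}$. In $\mathcal P^n$, the bookie can dictate the observation. The worst-case loss of a rule is then the largest of its conditional worst-case losses. Conditioning, applied to the members that give the observation positive probability, is therefore optimal for all $n$. Yet (a) and (b) both fail.

## 6 Discussion

The closest earlier results are those of GH (2007, 2011), which extend Grünwald and Halpern (2004). They give sufficient conditions for conditioning and for ignoring information in one problem. For positive sets, we have given a necessary and sufficient condition that covers all updates and all numbers of copies.

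Several other papers study when updating agrees with a priori optimality in a single problem.

- Hanany and Klibanoff (2007) obtain dynamic consistency by letting the update depend on the decision problem. Our updates may not do so.
- Van Ommen et al. (2016) find loss-independent updates in certain generalizations of the Monty Hall game, for restricted classes of losses.
- Fröhlich and Williamson (2024) show that, with imprecise probabilities, forecasts that are optimal for a given loss need not be calibrated. Theorem 5.3 identifies an optimality requirement that does imply calibration.
- Lim (2026) characterizes when conditional minimax preserves the agent's set of priors, assuming that all priors agree on the distribution of the data.

Example 5.2 is in the spirit of the least favorable pairs of Huber and Strassen (1973). These remain least favorable for repeated observations of *one* hypothesis. There is no conflict with our results, in which each copy has its own outcome.

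Our proofs rely on the duality between minimax decisions and generalized maximum entropy due to Grünwald and Dawid (2004). The phenomenon in Section 3 resembles the superactivation of quantum channels (Smith and Yard 2008). Independent repetition also changes the comparison of ordinary experiments (Mu et al. 2021), although there an uninformative experiment stays uninformative. The strong product corresponds to the minimal tensor product of cones. Aubrun, Müller-Hermes, and Plávala (2022) study a different hierarchy indexed by tensor powers, whose termination also depends on the geometry of a convex set.

Three questions remain open. We do not know the exact second-order term in Theorem 3.4. We have not classified the sets that are not positive. Finally, we have proved that the excess loss can approach 1 for ignoring information and for conditioning. We do not know whether this holds for every sequence of updates when both conditions of Theorem 5.3 fail.

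## A Proofs

For a continuous concave $H:\Delta(\mathcal Y)\to\mathbb R$, put
$$H[\Pr]=\sum_{x:\Pr(x)>0}\Pr(x)H({\Pr}_x).$$
This is continuous and concave in $\Pr$. It changes by at most $\|H-H'\|_\infty$ when $H$ is replaced by $H'$. Let $H_L(q)=\min_aE_q[L(Y,a)]$. A randomized action whose expected loss under $q$ is $H_L(q)$ is *Bayes against* $q$. We use two standard facts.

**(F1)** By the minimax theorem, $V(\mathcal P,L)=\max_{\Pr\in\mathcal P}H_L[\Pr]$. If $\Pr$ attains this maximum and $\delta$ is a priori minimax, then $\delta(x)$ is Bayes against $\Pr_x$ whenever $\Pr(x)>0$ (see GH 2007, Theorem 3.1). Likewise, the minimax loss over a closed convex $K\subseteq\Delta(\mathcal Y)$ is $\max_KH_L$. Every minimax action for $K$ is Bayes against every maximizer of $H_L$ on $K$.

**(F2)** Every continuous concave $H$ is a uniform limit of functions $H_L$. Indeed, $H$ is the infimum of its affine majorants, and compactness lets us approximate this infimum using finitely many.

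### A.1 Proofs for Section 3

**Proof of Proposition 3.1:** By (F1), the best constant rule has worst-case loss $\max_{\mathcal P_{\mathcal Y}}H_L$. So $X$ is worthless if and only if
$$\max_{\Pr\in\mathcal P}H[\Pr]=\max_{p\in\mathcal P_{\mathcal Y}}H(p)\tag{1}$$
for all $H=H_L$. By (F2), this is equivalent to (1) for all continuous concave $H$.

The left side of (1) never exceeds the right, by Jensen's inequality. Since $H[w\otimes p]=H(p)$, the stated condition gives equality. Conversely, apply (1) to $H(q)=-\|q-p\|^2$, where $p\in\mathcal P_{\mathcal Y}$. Some $\Pr\in\mathcal P$ has $H[\Pr]=0$. Then $\Pr_x=p$ whenever $\Pr(x)>0$, so $\Pr$ has the form $w\otimes p$. ∎

In the next two lemmas, an *$r$-product* is a product of $r$ members of $\mathcal P_{\mathcal Y}$. A *system of $k$ labels on $r$ copies* consists of $r$-products $\sigma_1,\dots,\sigma_k$ and real linear functionals $N,\kappa_1,\dots,\kappa_k$ on $\mathbb R^{\mathcal Y^r}$ such that:

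1. $N(\tau)\ge0$ for every $r$-product $\tau$, and $N(\sigma_j)=0$ for all $j$;
2. $\kappa_j(\tau)\ge0$ for all $j$ and all $r$-products $\tau$ with $N(\tau)=0$;
3. $\kappa_j(\sigma_j)>0$, and $\kappa_j(\sigma_i)=0$ for $i\ne j$.

**Lemma A.1:** *Suppose that there is a system of $k$ labels on $r$ copies, and that $X^{r+1}$ is worthless for $\mathcal P^{r+1}$. Then for all $p_1,\dots,p_k\in\mathcal P_{\mathcal Y}$, there is a $w$ such that $w\otimes p_j\in\mathcal P$ for all $j$.*

**Proof:** The distribution $\frac1k\sum_jp_j\otimes\sigma_j$ belongs to $(\mathcal P^{r+1})_{\mathcal Y}$. By Proposition 3.1, it is the outcome marginal of a member of $\mathcal P^{r+1}$ under which $X^{r+1}$ and $Y^{r+1}$ are independent. Write this member as a finite mixture of products, and sum out $X_2,\dots,X_{r+1}$. If $w$ is the distribution of $X_1$, we get
$$\frac1k\sum_j(w\otimes p_j)\otimes\sigma_j=\sum_l\lambda_l\,{\Pr}^l\otimes\tau_l,\tag{2}$$
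where $\lambda_l>0$, $\Pr^l\in\mathcal P$, and the $\tau_l$ are $r$-products.

Apply $N$ to the last factor of (2), and sum over $\mathcal X\times\mathcal Y$. This gives $\sum_l\lambda_lN(\tau_l)=0$, so $N(\tau_l)=0$ for all $l$. Applying $\kappa_j$ to the last factor instead gives
$$\frac{\kappa_j(\sigma_j)}k\,w\otimes p_j=\sum_l\lambda_l\kappa_j(\tau_l)\,{\Pr}^l .$$
The coefficient on the left is positive, and those on the right are nonnegative. Comparing total masses shows that $w\otimes p_j$ is a convex combination of the $\Pr^l$. ∎

**Lemma A.2:** *Suppose that $\mathcal P_{\mathcal Y}$ has dimension at least 2. Let $s\ge1$, $v=\lceil\sqrt{2s}\,\rceil+3$, and $r=s+v$. Then there is a system of $3^s$ labels on $r$ copies.*

**Proof:** Let $\omega=e^{2\pi i/3}$. We first find real-linear maps $t:\mathbb R^{\mathcal Y}\to\mathbb R$ and $z:\mathbb R^{\mathcal Y}\to\mathbb C$, and points $u_0,u_1,u_2\in\mathcal P_{\mathcal Y}$, such that
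$$t>0\ \text{ and }\ |z|\le t\ \text{ on }\mathcal P_{\mathcal Y},\qquad z(u_j)=\omega^jt(u_j)\quad(j=0,1,2).\tag{3}$$

Map $\mathcal P_{\mathcal Y}$ affinely onto a planar set with nonempty interior. The ellipse of least area containing a planar convex body touches it in at least three points (John 1948). We may take this ellipse to be the unit circle in $\mathbb C$. Let $z$ be the linear extension of the affine map, and let $t$ be total mass. Then (3) holds, except that the three contact points may lie elsewhere on the circle.

To move them, identify $(t,z)$ with the symmetric matrix
$$M=\begin{pmatrix}t+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&t-\operatorname{Re}z\end{pmatrix}.$$
The cone $|z|\le t$ is the cone of positive semidefinite matrices. Its boundary rays are spanned by the matrices $\xi\xi^{\mathsf T}$, so they correspond to the lines through the origin in $\mathbb R^2$. Any three distinct lines can be sent to any other three by an invertible matrix $G$. The map $M\mapsto GMG^{\mathsf T}$ preserves the cone, and nonzero members of the cone have $t>0$. Composing with a suitable such map gives (3).

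Since $v(v-3)\ge2s$, we have $r\le\binom v2$. Fix a simple graph with $v$ vertices and $r$ edges, and index the copies by its edges. For an $r$-product $\tau=\bigotimes_e\tau_e$, put
$$t(\tau)=\prod_et(\tau_e),\qquad \zeta_e=z(\tau_e)/t(\tau_e).$$
Thus $|\zeta_e|\le1$. For $h\in\{-1,0,1\}^r$, let $\zeta^h$ be the product whose $e$th factor is $\bar\zeta_e$, $1$, or $\zeta_e$, according as $h_e$ is $-1$, $0$, or $1$. The quantity $t(\tau)\zeta^h$ is multilinear in the $\tau_e$, so it extends to a linear function on $\mathbb R^{\mathcal Y^r}$.

For a vertex $i$, let $h^i$ be the indicator vector of the edges at $i$. For an edge $e=\{i,j\}$, let $h^e=h^i+h^j-3\cdot\mathbf 1_e$. Since the graph is simple, $h^e\in\{-1,0,1\}^r$, and its $e$th entry is $-1$. Summing over these $v+r$ vectors, define
$$N(\tau)=t(\tau)\sum_h\bigl(1-\operatorname{Re}\zeta^h\bigr).$$
Then $N(\tau)\ge0$, with equality exactly when $\zeta^h=1$ for each of these $h$.

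If equality holds, then $\zeta^{h^e}=1$ forces $|\zeta_e|=1$ for every edge $e$. Hence $\zeta^{h^e}=\zeta^{h^i}\zeta^{h^j}\zeta_e^{-3}$, and so $\zeta_e^3=1$. It follows that $N(\tau)=0$ if and only if $\zeta_e=\omega^{c_e}$ for all $e$, for some $c$ in
$$\Gamma=\Bigl\{c\in\mathbb Z_3^r:\ \sum_{e\ni i}c_e=0\text{ for every vertex }i\Bigr\}.$$
There are $v$ linear equations, so $|\Gamma|\ge3^{r-v}=3^s$. For $c\in\Gamma$, define
$$\sigma_c=\bigotimes_eu_{c_e},\qquad \kappa_c(\tau)=\prod_e\Bigl(t(\tau_e)+2\operatorname{Re}\bigl(\omega^{-c_e}z(\tau_e)\bigr)\Bigr).$$
Each $\kappa_c$ is multilinear, and $N(\sigma_c)=0$ by (3). Suppose that $N(\tau)=0$, with $\zeta_e=\omega^{c'_e}$. Then $\kappa_c(\tau)$ equals $3^rt(\tau)$ if $c'=c$, and equals 0 otherwise. This proves conditions 1–3 for any $3^s$ members of $\Gamma$. ∎

**Proof of Theorem 3.4:** Suppose that $X$ is uniformly worthless, with witness $w$. Every $\sigma\in(\mathcal P^n)_{\mathcal Y}$ is a mixture of $n$-products. Replacing each factor $p$ by $w\otimes p$ shows that $w^{\otimes n}\otimes\sigma\in\mathcal P^n$. By Proposition 3.1, $n^*(\mathcal P)=\infty$.

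To finish (a) and (b), we show that worthlessness for the stated number of copies implies uniform worthlessness. Let $W(p)=\{w\in\Delta(\mathcal X):w\otimes p\in\mathcal P\}$.

If $\mathcal P_{\mathcal Y}$ is a point, Proposition 3.1 suffices. If it is a segment, its endpoints form a system of two labels on one copy. Take $N=0$, and let $\kappa_1,\kappa_2$ be the barycentric coordinates. If $X^2$ is worthless, Lemma A.1 gives a $w$ that works for both endpoints. By convexity, $w$ works for the whole segment.

Otherwise, take $r$ as in Lemma A.2, so that $r+1=s+\lceil\sqrt{2s}\,\rceil+4$. Suppose that $X^{r+1}$ is worthless. Since $3^s\ge m$, Lemma A.1 shows that any $m$ of the sets $W(p)$ have a common point. These sets are compact and convex, and lie in a space of dimension $m-1$. By Helly's theorem, all of them have a common point.

For (c), let $\mathcal X=\{1,\dots,m\}$, and let $p_1,\dots,p_m$ be the vertices of a convex $m$-gon in $\Delta(\{1,2,3\})$. Let $w_x$ be the equal mixture of $\mathbf 1_x$ and the uniform distribution on $\mathcal X$. The set
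$$\mathcal P=\operatorname{conv}\{w_x\otimes p_j:x\ne j\}$$
is positive. Suppose that $w\otimes p_j\in\mathcal P$. Since $p_j$ is a vertex, $w$ is a mixture of the $w_x$ with $x\ne j$. Hence $w(j)=1/(2m)$. No distribution $w$ satisfies this for all $j$, so $n^*(\mathcal P)<\infty$ by (a).

Now let $n<s$, so that $3^n<m$. By Carathéodory's theorem, every $\sigma\in(\mathcal P^n)_{\mathcal Y}$ is a mixture of at most $3^n$ products of vertices. For each copy $i$, there is therefore an $x_i$ such that $p_{x_i}$ is not the $i$th factor of any of these products. Replace each $i$th factor $p_j$ by $w_{x_i}\otimes p_j\in\mathcal P$. This shows that $(w_{x_1}\otimes\dots\otimes w_{x_n})\otimes\sigma\in\mathcal P^n$. By Proposition 3.1, $X^n$ is worthless. ∎

**Proof of Theorem 3.5:** By Theorem 3.4, there are an $n_0$ and a loss function $L$ on $\mathcal Y^{n_0}$ such that
$$V:=V(\mathcal P^{n_0},L)<V_0:=\max_{\sigma\in(\mathcal P^{n_0})_{\mathcal Y}}H_L(\sigma).$$
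Divide the copies into $k=\lfloor n/n_0\rfloor$ blocks of length $n_0$, disregarding any remainder. An action now specifies an action of $L$ for each block. Let $L_n$ be 1 if the average of the $k$ block losses exceeds $(V+V_0)/2$, and 0 otherwise.

Suppose that the agent applies an a priori minimax rule for $L$ independently in each block. Under any product of members of $\mathcal P$, the block losses are independent and bounded, with means at most $V$. By Hoeffding's inequality, her expected loss is exponentially small in $n$. The bound is uniform, so it extends to mixtures.

On the other hand, the bookie can give the blocks independent outcomes, each with a distribution $\sigma$ attaining $V_0$. For any fixed action, the block losses are then independent, with means at least $V_0$. By Hoeffding's inequality, $L_n=1$ except with exponentially small probability. The same holds for any mixture of actions. ∎

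### A.2 Proofs for Section 4

Let $S$ be the Shannon entropy, which is continuous and strictly concave. Thus $S[\Pr]$ is the conditional entropy of $Y$ given $X$.

Let $\mathcal P$ be positive. For $f:\mathcal Y\to\mathbb R$, let $\mathcal P(f)$ be the convex set of members that maximize $E_{\Pr}[f(Y)]$. All maximizers of $S[\cdot]$ on $\mathcal P(f)$ have the same conditionals. Otherwise, by positivity and strict concavity, the midpoint of two of them would have larger conditional entropy. We denote these conditionals by $q_x(f)$.

**Lemma A.3:** *Let $\mathcal P$ be positive, and let $K$ be optimal for $\mathcal P$.*

*(a) For every continuous strictly concave $H$, some maximizer $\Pr$ of $H[\cdot]$ on $\mathcal P$ has the property that, for all $x$, $\Pr_x$ belongs to $K_x$ and maximizes $H$ there.*

*(b) For every $L$, the value $V(\mathcal P,L)$ is the maximum of $H_L[\Pr]$ over the $\Pr\in\mathcal P$ with $\Pr_x\in K_x$ for all $x$.*

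*(c) For all $f$ and $x$, the distribution $q_x(f)$ belongs to $K_x$ and maximizes $E_q[f]$ there. In particular, $K$ is unique.*

*(d) If $K$ is constant, then $K_x=\mathcal P_{\mathcal Y}$ for all $x$, and $X$ is worthless.*

**Proof:** For (a), use (F2) to choose loss functions $L_k$ with $H_k:=H_{L_k}\to H$ uniformly. Let $\delta_k$ be a priori minimax for $L_k$ and based on $K$. Let $\Pr^k$ maximize $H_k[\cdot]$ on $\mathcal P$, and let $q^k_x$ maximize $H_k$ on $K_x$.

By (F1), $\delta_k(x)$ is Bayes against both $\Pr^k_x$ and $q^k_x$. Its expected loss is thus an affine majorant of $H_k$ that touches $H_k$ at both points. By concavity, $H_k$ is affine on the segment between them.

Pass to a subsequence along which $\Pr^k\to\Pr$ and $q^k_x\to q_x$ for all $x$. The limits maximize $H[\cdot]$ on $\mathcal P$ and $H$ on $K_x$, respectively. By positivity, $\Pr^k_x\to\Pr_x$. So $H$ is affine on the segment from $\Pr_x$ to $q_x$. Strict concavity gives $\Pr_x=q_x$.

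For (b), apply (a) to $H_L+\epsilon S$, and let $\epsilon\downarrow0$.

For (c), apply (a) to $q\mapsto E_q[f]+\epsilon S(q)$, obtaining $\Pr^\epsilon$. Let $\Pr$ be a limit point as $\epsilon\downarrow0$. Then $\Pr\in\mathcal P(f)$, and each $\Pr_x$ belongs to $K_x$ and maximizes $E_q[f]$ there. For every $\Pr'\in\mathcal P(f)$, we have
$$E_{\Pr^\epsilon}[f]+\epsilon S[{\Pr}^\epsilon]\ge E_{\Pr'}[f]+\epsilon S[{\Pr}']\quad\text{and}\quad E_{\Pr^\epsilon}[f]\le E_{\Pr'}[f].$$
Hence $S[\Pr^\epsilon]\ge S[\Pr']$. So $\Pr$ maximizes $S[\cdot]$ on $\mathcal P(f)$, and $\Pr_x=q_x(f)$. Thus $\mathcal P$ determines the support function of each $K_x$, which proves uniqueness.

For (d), let $K_*$ be the common value of the $K_x$. The distribution $\Pr$ just constructed satisfies
$$\max_{p\in\mathcal P_{\mathcal Y}}E_p[f]=E_{\Pr}[f]=\sum_x\Pr(x)E_{\Pr_x}[f]=\max_{q\in K_*}E_q[f].$$
Since $f$ is arbitrary, $K_*=\mathcal P_{\mathcal Y}$. For $p\in\mathcal P_{\mathcal Y}$, part (a) with $H(q)=-\|q-p\|^2$ gives a member of $\mathcal P$ all of whose conditionals equal $p$. Now apply Proposition 3.1. ∎

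For positive sets $\mathcal P'$ and $\mathcal P\otimes\mathcal P'$, write $q'_{x'}(g)$ and $\tilde q_{x,x'}(\ell)$ for the corresponding conditionals.

**Lemma A.4:** *Let $\mathcal P$ and $\mathcal P'$ be positive. If $(\mathcal P\otimes\mathcal P')(\ell)=\mathcal P(f)\otimes\mathcal P'(g)$, then $\tilde q_{x,x'}(\ell)=q_x(f)\otimes q'_{x'}(g)$. The hypothesis holds for $\ell(y,y')=f(y)+g(y')$.*

**Proof:** Every member of $\mathcal P(f)\otimes\mathcal P'(g)$ has its two marginals in $\mathcal P(f)$ and $\mathcal P'(g)$. The conditional entropy of $(Y,Y')$ given $(X,X')$ is at most that of $Y$ given $X$ plus that of $Y'$ given $X'$. Equality holds for products. So a product of conditional entropy maximizers is itself a maximizer, and its conditionals are as claimed.

For the last statement, note that a mixture of products maximizes an expectation if and only if each product with positive weight does. ∎

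**Proof of Theorem 4.2:** Apply Lemmas A.3(c) and A.4 to $\ell=f+g$. For all $f$ and $g$, we get
$$q_x(f)\otimes q'_{x'}(g)\in\tilde K_{x,x'},\tag{4}$$
and this point maximizes the expectation of $f+g$ on $\tilde K_{x,x'}$. Taking $g=0$, the marginal of $\tilde K_{x,x'}$ on $\mathcal Y$ has support function $f\mapsto E_{q_x(f)}[f]$. This does not depend on $x'$, so $K_x$ is well defined. The same argument applies to $K'_{x'}$.

Let $L$ be a loss function on $\mathcal Y$, and view it as one on $\mathcal Y\times\mathcal Y'$. Let $\tilde\delta$ be a priori minimax for $\mathcal P\otimes\mathcal P'$ and based on $\tilde K$. Each $\tilde\delta(x,x')$ is a minimax action for $K_x$. Fix $\Pr'\in\mathcal P'$, and put $\delta(x)=\sum_{x'}\Pr'(x')\tilde\delta(x,x')$. The minimax actions for $K_x$ form a convex set, so $\delta$ is based on $K$. Moreover,
$$\max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta]=\max_{\Pr\in\mathcal P}E_{\Pr\otimes\Pr'}[L_{\tilde\delta}]\le V(\mathcal P\otimes\mathcal P',L)\le V(\mathcal P,L).$$
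The last inequality holds because the agent can disregard $X'$. So $K$ is optimal, and by symmetry so is $K'$. This proves (a).

For (b), suppose that $K'$ is not constant. Then there is a $g$ for which
$$\gamma_{x'}:=\max_{q\in K'_{x'}}E_q[g]=E_{q'_{x'}(g)}[g]$$
is not constant in $x'$. Adding a constant to $g$, we may assume that $\gamma_{x'_+}>0>\gamma_{x'_-}$ for some $x'_+$ and $x'_-$.

Let $f$ be any strictly positive function on $\mathcal Y$. Put $\ell(y,y')=f(y)g(y')$ and $\beta=\max_{\Pr'\in\mathcal P'}E_{\Pr'}[g]$. Since $f>0$, a product $\Pr\otimes\Pr'$ maximizes the expectation of $\ell$ if and only if $\Pr'\in\mathcal P'(g)$ and $\Pr\in\mathcal P(\beta f)$. This includes the case $\beta=0$. Hence
$$(\mathcal P\otimes\mathcal P')(\ell)=\mathcal P(\beta f)\otimes\mathcal P'(g).$$

Fix $x$, and let $u=q_x(\beta f)$. By Lemmas A.3(c) and A.4, the point $u\otimes q'_{x'}(g)$ maximizes the expectation of $\ell$ on $\tilde K_{x,x'}$ for *every* $x'$. Compare it with the points that (4) provides for $f$ and for $-f$. This gives
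$$\gamma_{x'_+}E_u[f]\ge\gamma_{x'_+}\max_{q\in K_x}E_q[f],\qquad \gamma_{x'_-}E_u[f]\ge\gamma_{x'_-}\min_{q\in K_x}E_q[f].$$
Dividing, we obtain $\max_{K_x}E_q[f]\le E_u[f]\le\min_{K_x}E_q[f]$. So every strictly positive $f$ has constant expectation on $K_x$. Therefore $K_x$ is a singleton. ∎

**Proof of Theorem 4.3:** Let $K_x=\{\Pr_x:\Pr\in\mathcal P\}$. Since $K$ is not constant, we can choose $g$, $x_+$, and $x_-$ such that $\gamma_x:=\max_{K_x}E_q[g]$ satisfies $\gamma_{x_+}>0>\gamma_{x_-}$. Since $K$ is not precise, we can choose $f>0$ whose expectation is not constant on some $K_{x_0}$.

Let $\ell(y,y')=f(y)g(y')$. Let $\Pr\otimes\Pr'$ attain the maximum $\mu$ of its expectation over $\mathcal P^2$. Put
$$M(x,x')=\max_{u\in K_x,\,u'\in K_{x'}}E_u[f]\,E_{u'}[g],\qquad \nu=\sum_{x,x'}\Pr(x){\Pr}'(x')M(x,x').$$
Clearly $\nu\ge\mu$. If $\nu=\mu$, then by positivity $(\Pr_x,\Pr'_{x'})$ attains $M(x,x')$ for all $x$ and $x'$. Since $f>0$, this forces $E_{\Pr'_{x'}}[g]=\gamma_{x'}$. Taking $x'=x_+$ and $x'=x_-$ then shows that $\Pr_{x_0}$ both maximizes and minimizes $E_q[f]$ on $K_{x_0}$. This is impossible, so $\nu>\mu$.

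Group the copies into $\lfloor n/2\rfloor$ pairs, disregarding any remainder. Let $B$ be the event that the average of $\ell$ over the pairs of outcomes exceeds $(2\mu+\nu)/3$. Call $x^n$ *typical* if the average of $M$ over its pairs exceeds $(\mu+2\nu)/3$. By Hoeffding's inequality, there is a $c_0>0$ such that the following hold for large $n$, with $\eta=e^{-c_0n}$.

1. Every member of $\mathcal P^n$ gives $B$ probability at most $\eta$.
2. If each pair has distribution $\Pr\otimes\Pr'$, independently, then $X^n$ is typical with probability at least $1-\eta$.
3. For every typical $x^n$, some member of $\mathcal P^n$ gives $B$ conditional probability at least $1-\eta$ given $x^n$.

For the third statement, take a product whose conditionals given $x^n$ attain $M$ in each pair.

Let the first action have the indicator of $B$ as its loss, and let the second have constant loss $1-2\eta$. Then $V(\mathcal P^n,L_n)\le\eta$. After conditioning on a typical $x^n$, the unique minimax choice is the second action. So every rule based on conditioning has worst-case loss at least $(1-\eta)(1-2\eta)$. Any $c\in(0,c_0)$ now works for large $n$. ∎

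### A.3 Proof of Theorem 5.3

**Necessity.** Suppose that $\mathcal P^n$ has an optimal update $K^n$ for every $n$. These updates are unique, by Lemma A.3(c).

If $K^1$ is not precise, Theorem 4.2 applied to $\mathcal P\otimes\mathcal P^n$ shows that every $K^n$ is constant. By Lemma A.3(d), $X^n$ is worthless for every $n$. Theorem 3.4 then gives (a).

If $K^1$ is precise and constant, then Lemma A.3(d) shows that $\mathcal P_{\mathcal Y}$ is a singleton and $X$ is worthless. Proposition 3.1 then gives (a).

There remains the case that $K^1_x=\{q_x\}$, where the $q_x$ are not all equal. Theorem 4.2 applied to $\mathcal P^n\otimes\mathcal P$ shows that every $K^n$ is precise. Use Lemma A.3(c) with $f=0$, together with Lemma A.4 and induction. This gives
$$K^n_{x^n}=\{q_{x_1}\otimes\dots\otimes q_{x_n}\}.$$
Let $\mathcal C$ be the partition into level sets of $x\mapsto q_x$. We claim that $K^1$ is $\mathcal C$-conditioning, which proves (b).

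Suppose not. Then there are a $\Pr\in\mathcal P$, a value $q$ in $R=\{q_x:x\in\mathcal X\}$, and a $y_0\in\mathcal Y$ such that
$$d:=\Pr(q_X=q,\ Y=y_0)-q(y_0)\Pr(q_X=q)\ne0 .$$
Take $R^n$ as the set of actions, so that the agent reports a forecast $a_i\in R$ for each copy. Define
$$D(y^n,a)=\frac1n\sum_{i:\,a_i=q}\bigl(\mathbf 1_{y_i}(y_0)-q(y_0)\bigr),$$
$$L(y^n,a)=\frac1{4n}\sum_{i=1}^n\|\mathbf 1_{y_i}-a_i\|^2+\begin{cases}1&\text{if }|D(y^n,a)|>|d|/2,\\0&\text{otherwise.}\end{cases}$$
The first term is a Brier score, and lies in $[0,1/2]$. The second is a penalty for visible miscalibration.

Fix $x^n$, and let $Y^n$ have distribution $\bigotimes_iq_{x_i}$. For the action $a^*=(q_{x_1},\dots,q_{x_n})$, the quantity $D$ is an average of $n$ independent terms of mean zero. Each lies in an interval of length 1. By Hoeffding's inequality, the expected penalty of $a^*$ is at most $\eta_n=2e^{-nd^2/2}$.

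Let $\rho>0$ be the least squared distance between distinct members of $R$. Every other action has an expected first term that exceeds that of $a^*$ by at least $\rho/(4n)$. For large $n$ we have $\eta_n<\rho/(4n)$, so $a^*$ is the unique Bayes action, for every $x^n$.

This has two consequences. First, $H_L(\bigotimes_iq_{x_i})\le1/2+\eta_n$ for all $x^n$. By Lemma A.3(b),
$$V(\mathcal P^n,L)\le1/2+\eta_n .$$
Second, the only rule based on $K^n$ reports $(q_{X_1},\dots,q_{X_n})$. Under $\Pr^{\otimes n}$, its value of $D$ tends to $d$ in probability. Its expected loss is therefore at least $1-o(1)$. For large $n$, this contradicts the optimality of $K^n$, and the claim follows.

**Sufficiency.** In case (a), $X^n$ is worthless for all $n$, by Theorem 3.4. A constant a priori minimax rule is based on the constant update $(\mathcal P^n)_{\mathcal Y}$. So this update is optimal.

In case (b), let $\{q_x\}$ be the result of $\mathcal C$-conditioning at $x$. Put
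$$\mathcal Q=\{\Pr\in\mathcal P:{\Pr}_x=q_x\text{ for all }x\}.$$
This set is compact, and it is nonempty by Lemma A.3(a). We first prove $(*)$.

Suppose that $L$ has a unique Bayes action against each $q_x$. There is then only one rule based on $\mathcal C$-conditioning. It is constant on cells, so its expected loss under any $\Pr\in\mathcal P$ is $\sum_x\Pr(x)H_L(q_x)$. By optimality and Lemma A.3(b),
$$\max_{\Pr\in\mathcal P}\sum_x\Pr(x)H_L(q_x)=V(\mathcal P,L)=\max_{\Pr\in\mathcal Q}\sum_x\Pr(x)H_L(q_x).$$
Any loss function can be given unique Bayes actions against the $q_x$ by adding small generic constants to the losses of its actions. By (F2), the outer equality extends to every continuous concave $H$. This is $(*)$.

From here on we use only precision and $(*)$. Let $L$ be a loss function on $\mathcal Y^n$. Let $\delta(x^n)$ be a Bayes action against $\bigotimes_iq_{x_i}$, chosen to depend only on the cells of the $x_i$. For $\Pr^1,\dots,\Pr^n\in\mathcal P$, the expected loss of $\delta$ under their product is
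$$\Phi({\Pr}^1,\dots,{\Pr}^n)=\sum_{x^n}{\Pr}^1(x_1)\cdots{\Pr}^n(x_n)\,H_L(q_{x_1}\otimes\dots\otimes q_{x_n}).$$
With all other arguments fixed, $\Phi$ has the form $\sum_x\Pr^i(x)H(q_x)$ for a continuous concave $H$. By $(*)$, we can replace the arguments by members of $\mathcal Q$, one at a time, without decreasing $\Phi$. Once all arguments lie in $\mathcal Q$, we have
$$\Phi=H_L[{\Pr}^1\otimes\dots\otimes{\Pr}^n]\le V(\mathcal P^n,L).$$
The bound extends to mixtures of products, so $\delta$ is a priori minimax.

Every member of $\mathcal P^n$ gives $Y^n$ the distribution $\bigotimes_iq_{x_i}$ conditional on the cell of $x^n$. So $\delta$ is based on $\mathcal C^n$-conditioning, and this update is optimal. The case $n=1$ also proves the equivalence with $(*)$ stated in Section 5.

**Uniqueness and calibration.** Uniqueness is Lemma A.3(c).

In case (b), each level set of the update is a union of cells with the same conditional distribution, so the update is calibrated. It is sharply calibrated because it is precise.

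In case (a), the constant update $(\mathcal P^n)_{\mathcal Y}$ is clearly calibrated. Let $K'$ be any calibrated update, and let $\sigma\in(\mathcal P^n)_{\mathcal Y}$. The distribution $w^{\otimes n}\otimes\sigma$ belongs to $\mathcal P^n$. Under it, $Y^n$ has distribution $\sigma$ given any nonempty event determined by $X^n$. Hence $\sigma\in K'_{x^n}$ for all $x^n$. So every calibrated update contains $(\mathcal P^n)_{\mathcal Y}$ at every observation, and the constant update is sharply calibrated. ∎
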